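# How Fast Polynomial Estimators Approach the Bayes Rule in Nonlinear Regression with Normal Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

Gallant (1978) proved that the best polynomial estimator of a parametric function converges to the Bayes rule as its degree $d$ increases, provided that the predictive distribution has a moment generating function. The exact worst-case rate is found here for normal errors with standard deviation at least $\sigma_0>0$. If the moment generating function is finite on a ball of radius $\delta$ and the parametric function is bounded, the excess average mean square error is at most
$$\exp\{-(\tfrac32-o(1))(\sigma_0\delta\log d)^{2/3}\}$$
for any fixed number of observations. A single prior attains this rate through all degrees, so that neither $2/3$ nor $3/2$ can be improved. The exact worst-case rate is also found for tails $\exp(-\delta|y|^\alpha)$ with $1<\alpha<2$, and for parametric functions with a moment of order $q>2$. The upper bounds follow from a theorem that does not require a moment generating function.

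**Key Words:** Nonlinear regression; Explicit estimators; Bayes estimator; Rate of convergence; Weighted polynomial approximation; Christoffel function

## 1. Introduction

A polynomial estimator is computed from moments alone, whereas the Bayes rule requires an integration over the parameter space for each new sample. Gallant (1978, Theorem 3 and Corollary 2) showed that the loss from using a polynomial vanishes as the degree grows, if the predictive distribution has a moment generating function near the origin. That result does not say how large the degree must be.

The closest later work is that of Alghamdi and Calmon (2021a, 2021b). For the mean of one normal observation, they showed that the loss falls faster than any power of the degree if the prior is compactly supported, even, and nonincreasing on the positive part of its support. Approximation theory supplies rates for general smoothness classes; see Lubinsky (2007) and, for exponential tails, Bizeul and Klartag (2025). Koehler and Wu (2025) give rates for band-limited and other smooth functions under multivariate tail conditions. To my knowledge, the rate for the Bayes rule under Gallant's hypothesis has not been determined.

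It is determined here, including the constant in the exponent, for normal errors whose variance is bounded away from zero. Section 2 fixes the assumptions and Section 3 gives the upper bounds. Section 4 exhibits a prior that attains them. In that example the loss can fall more slowly than any power of the degree, even for the estimation of a normal mean. Section 5 discusses the sources and limits of the argument. Formal statements and proofs are in the Appendix.

## 2. The Structure of the Problem

The observations form an $n$-vector $y=f(\theta)+e$, and $n$ is fixed throughout. The law of $e$ depends on a parameter $\sigma$, and $\gamma=(\theta,\sigma)$ has prior $\rho$. The symbol $\mathcal E$ denotes expectation over $\gamma$ and $y$ jointly. The predictive density $p(y)$ is assumed to have finite moments of all orders, and $\|\cdot\|$ is the norm of $L^2(p)$.

For a real parametric function $g^*\in L^2(\rho)$, the Bayes rule is $\tilde g(y)=\mathcal E(g^*\mid y)$. The explicit estimator $\hat g_d$ minimizes $\mathrm{AMSE}(\hat g)=\mathcal E(\hat g-g^*)^2$ over polynomials in $y$ of total degree at most $d$. It is the orthogonal projection of $\tilde g$ on these polynomials, and the quantity of interest is
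$$\Delta_d=\mathrm{AMSE}(\hat g_d)-\mathrm{AMSE}(\tilde g)=\|\hat g_d-\tilde g\|^2 .$$

The following conditions will be invoked.

**(N)** $y=\mu+\sigma_0Z$, where $\sigma_0>0$ and $Z$ is a standard normal $n$-vector independent of $(\mu,\gamma)$.

**(G)** $g^*\in L^q(\rho)$, where $2<q\le\infty$. Write $\kappa=1-2/q$.

**(T)** $\mathcal E\exp(|y|^\beta)<\infty$ for some $\beta>2/3$.

**(T$_{\alpha,\delta}$)** $\mathcal E\exp(b|y|^\alpha)<\infty$ for every $b<\delta$, where $1\le\alpha\le2$ and $\delta>0$.

Condition (N) holds if the errors are $N(0,\sigma^2I)$ and $\rho(\sigma\ge\sigma_0)=1$: take $\mu=f(\theta)+(\sigma^2-\sigma_0^2)^{1/2}Z_1$, with $Z_1$ another standard normal vector. The variance may thus be unknown, and $f$ need only be measurable. Condition (T$_{1,\delta}$) is equivalent to finiteness of the moment generating function on the open ball of radius $\delta$, as one sees by using a finite net of directions. It is Gallant's hypothesis.

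The rate is governed by one sequence. For a unit vector $u$, let $Q_0,Q_1,\dots$ be the orthonormal polynomials of the scalar $u\cdot y$. Put
$$\lambda_d(u)=\tfrac12\log\sum_{k=0}^d|Q_k(i\sigma_0)|^2=\log\max\{|P(i\sigma_0)|:\ \deg P\le d,\ \mathcal E|P(u\cdot y)|^2\le1\},$$
where $P$ has complex coefficients, and put $\lambda_d=\inf_u\lambda_d(u)$. This sequence depends only on $\sigma_0$ and on the predictive moments through order $2d$, which are needed to compute $\hat g_d$ in any case.

## 3. The Rate of Convergence to the Bayes Rule

Theorem 1 of the Appendix states that if (N), (G) and (T) hold and $\lambda_d\to\infty$, then
$$\Delta_d\le\exp\{-(\tfrac32-o(1))\,\kappa^{1/3}(\pi\lambda_d)^{2/3}\}.\tag{1}$$
The condition $\lambda_d\to\infty$ is the classical one from the moment problem. Proposition 1 recalls that it gives convergence for any error law. It also recalls that the condition is necessary when $n=1$, $p>0$, $g^*$ is bounded and the Bayes rule is not constant.

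To make (1) explicit, let $c_\alpha=\Gamma(\frac{\alpha+1}2)/[\sqrt\pi\,\Gamma(\frac\alpha2)]$ and
$$L_d=\begin{cases}(\delta/\pi)\log d,&\alpha=1,\\[2pt] \dfrac{\alpha}{\alpha-1}(c_\alpha\delta)^{1/\alpha}d^{\,1-1/\alpha},&1<\alpha\le2.\end{cases}$$
Corollary 1 states that under (N), (G) and (T$_{\alpha,\delta}$),
$$\Delta_d\le\exp\{-(\tfrac32-o(1))\,\kappa^{1/3}(\pi\sigma_0L_d)^{2/3}\}.\tag{2}$$
The case $\alpha=1$, $q=\infty$ is the bound in the abstract.

The case $\alpha=2$ gives $\Delta_d\le\exp(-cd^{1/3})$ for some $c>0$. It applies with normal errors whenever $f(\theta)$ is bounded, $\sigma$ is bounded away from zero and infinity, and (G) holds. This includes the discrete prior in Gallant's Table 1. It also improves the rate of Alghamdi and Calmon, without their restrictions on shape and dimension.

The form of (1) has a simple explanation. Polynomials of degree $d$ reproduce frequencies up to about $\lambda_d/\sigma_0$. Where the predictive density is about $e^{-a^2/2}$, the Bayes rule extends analytically to a distance of about $\pi\sigma_0/(2a)$ from the real space. Such a region contributes at most about $\exp(-\kappa a^2/2-\pi\lambda_d/a)$ to $\Delta_d$, and the worst choice of $a$ gives (1).

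The rate carries over to the sampling distribution. For normal errors, Theorem 3 shows that at every true parameter value some absolute moment of $\hat g_d-\tilde g$ is bounded by a constant times a power of $\Delta_d$. The support and continuity conditions in Gallant's Theorems 4 and 5 are not needed.

## 4. Example

Let $1\le\alpha<2$ and $\delta>0$. Consider $y=\theta+Z$ with $n=1$. Choose $s$, and then a positive integer $\ell$, such that
$$\frac\alpha2<s<\frac{2\alpha+1}5,\qquad \frac{5s-3}2+\frac2\ell<\alpha-1 .$$
These inequalities imply $1<2s<2$ and $\ell(1-s)>4$. Put $t_j=j^\ell$ and $a_j=t_j^s$. The index $j$ runs over $j\ge j_0$, where $j_0$ is so large that the intervals $I_j=[t_j-3a_j,t_j+3a_j]$ are disjoint and $I_j\subset[t_j/2,2t_j]$.

Start with the measure $\exp(-\delta|\theta|^\alpha)\,d\theta$ and delete its mass on each interval $J_j=(t_j-2a_j,t_j+2a_j)$. Place mass $w_j$ at each of $t_j\pm a_j$ and mass $v_j$ at $t_j$, where
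$$w_j=\exp\{-\delta(2t_j)^\alpha\},\qquad v_j=w_j\,a_j^{-1}e^{-a_j^2/2}.$$
The prior $\rho$ is this measure times a normalizing constant $c_0$. It has $\int\exp(b|\theta|^\alpha)\,d\rho<\infty$ for $b<\delta$. Since $\alpha<2$, condition (T$_{\alpha,\delta}$) follows.

For $2<q\le\infty$, define $g_q^*(t_j)=(j^2v_j)^{-1/q}$, and let $g_q^*=0$ elsewhere. Then $g_q^*\in L^q(\rho)$.

Theorem 2 shows that (1) and (2) hold with equality for $g^*_q$. They also hold with equality, with $\kappa=1$, for $g^*(\theta)=\theta$. In particular, if $\alpha=1$, the best polynomial estimator of $\theta$ has
$$\Delta_d=\exp\{-(\tfrac32+o(1))(\delta\log d)^{2/3}\}.$$
The prior does not depend on $d$. The same example, rescaled and embedded, serves for every $\sigma_0$ and every $n$.

## 5. Discussion

Under (N) and Gallant's hypothesis, with $g^*$ bounded, an excess of $\epsilon$ is achieved at degree
$$\exp\{(1+o(1))(\sigma_0\delta)^{-1}(\tfrac23\log(1/\epsilon))^{3/2}\},$$
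and the example shows that this degree can be required. This is a worst-case statement, and particular priors do much better. The $o(1)$ terms depend on the prior and on $n$. No claim of sharpness is made for $\alpha=2$. The rate theorems do not cover priors under which $\sigma$ can be arbitrarily small. Nor do they cover Gallant's inverted gamma prior, which has only finitely many moments.

Several ingredients are borrowed.

- The link between growth of polynomials at a complex point and approximation of the Cauchy kernel goes back to M. Riesz and Mergelyan. See Akhiezer (1965) and, for rates, Kononova (2020).
- For $\alpha>1$, the sequence $L_d$ is the growth rate found by Rakhmanov (1984) for the weight $\exp(-\delta|t|^\alpha)$. The estimates needed here are proved directly, by standard potential theory (Saff and Totik 1997).
- Koehler and Wu (2025) also approximate band-limited functions by complex analysis, and Lemma 3 is a result of that type.
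- Regularizing the denominator of a Bayes rule is familiar from empirical Bayes theory (Jiang and Zhang 2009). Inequality (6) is a Harnack inequality of the type of Wang (1997).
- Local zero-free estimates for the denominator appear in recent work on diffusion models (arXiv:2612.10145 and arXiv:2612.37978). Miyatake (2026) uses a complex zero to rule out geometric decay of the Hermite coefficients of a score.

The contribution of this article is the decomposition by levels of the predictive density, which loses nothing in the constant, together with the matching example.

## Appendix: Theorems and Proofs

Replacing $y$ by $y/\sigma_0$ leaves $\Delta_d$ and $\lambda_d$ unchanged. It replaces $\delta$ by $\delta\sigma_0^\alpha$, and hence $L_d$ by $\sigma_0L_d$. It preserves (T) after a small decrease of $\beta$. All proofs therefore take $\sigma_0=1$.

The letters $C,c$ denote positive constants that may depend on the model, on $q$ and on a fixed $\epsilon$, but not on $d$. The complex polynomials of degree at most $d$ are denoted by $\mathcal P_d$. Since $\tilde g$ is real, $\Delta_d^{1/2}=\operatorname{dist}(\tilde g,\mathcal P_d)$ in $L^2(p)$.

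### A.1. Polynomials off the Real Axis

Let $w$ be a probability density on the line with all moments finite. Let $P$ have degree at most $d$, with $\int|P|^2w\le1$. By splitting the conjugate pairs of zeros of $1+|P(t)|^2$, one obtains a polynomial $A$ of degree at most $d$ such that $|A|^2=1+|P|^2$ on the line and $A$ has no zeros in $\operatorname{Im}z\ge0$. Put $h(x)=\log|A(x+i)|$.

**Lemma 1.**

(a) $\int|A|^2w\le2$, and $|A(z)|\ge\max(1,|P(z)|)$ for $\operatorname{Im}z\ge0$.

(b) Suppose $\int|r|^2w\le1$ and $\int t^kr(t)w(t)\,dt=0$ for $0\le k\le d$. Let $F(z)=\int r(t)w(t)(t-z)^{-1}dt$. For $\operatorname{Im}z>0$, both $|F(z)|$ and $|F(\bar z)|$ are at most $\sqrt2/(|A(z)|\operatorname{Im}z)$.

(c) Suppose $\log(1/w(t))\le C_0(1+|t|)^\nu$ with $1\le\nu\le2$. For $T\ge\max(1,2|x|)$,
$$\Big(1-\frac{2|x|}T\Big)\big(h(0)-CT\big)\le h(x)\le\Big(1+\frac{6|x|}T\Big)h(0)+C\{(1+|x|)^\nu+T\},$$
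where $C$ depends only on $C_0$.

*Proof.* For (a), apply the maximum principle to $1/A$ and $P/A$.

For (b), note that $(A(t)-A(z))/(t-z)$ is a polynomial in $t$ of degree less than $d$. Hence $A(z)F(z)=\int A(t)r(t)w(t)(t-z)^{-1}dt$, and the Cauchy–Schwarz inequality applies. At $\bar z$, conjugate the coefficients of $A$.

For (c), use the Poisson formula
$$h(x)=\frac1\pi\int\frac{\log|A(t)|}{1+(t-x)^2}\,dt,$$
whose integrand is nonnegative. One has
$$2\log|A|\le|A|^2w+C_0(1+|t|)^\nu,\qquad (1+|t|)^\nu\le2(1+|x|)^\nu+2\{1+(t-x)^2\}.$$
So the range $|t|\le T$ contributes at most $C\{(1+|x|)^\nu+T\}$ to $h(x)$, and at most $CT$ to $h(0)$. For $|t|>T$, the ratio $(1+t^2)/(1+(t-x)^2)$ lies between $(1+|x|/T)^{-2}\ge1-2|x|/T$ and $(1-|x|/T)^{-2}\le1+6|x|/T$. Both inequalities follow. ∎

**Lemma 2.** Condition (T$_{\alpha,\delta}$) implies $\lambda_d\ge(1-o(1))\sigma_0L_d$.

*Proof.* Fix $0<b<\delta$. A polynomial with $|P(t)|^2\le\exp(b|t|^\alpha)$ on the line has $\mathcal E|P(u\cdot y)|^2\le C$ for every unit $u$. If its degree is at most $d$, then $\lambda_d\ge\log|P(i)|-C$.

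For $\alpha=1$, take $P(t)=\prod_{k=1}^d(1-ibt/(\pi k))$. Then $|P(t)|^2\le\sinh(bt)/(bt)\le e^{b|t|}$, and $\log P(i)=(b/\pi)\log d+O(1)$.

For $\alpha>1$, put $J=\lfloor\log d\rfloor$, $m=2\lfloor d/(2J)\rfloor$ and $r_k=(km/(bc_\alpha))^{1/\alpha}$. Take $P(t)=\prod_{k=1}^J\mathsf T_m(t/r_k)$, where $\mathsf T_m$ is the Chebyshev polynomial. Since $\log|\mathsf T_m(x)|\le m\operatorname{arccosh}\max(1,|x|)$, comparison of a monotone sum with an integral gives
$$\log|P(t)|\le bc_\alpha\int_0^{|t|}\operatorname{arccosh}\Big(\frac{|t|}r\Big)\,\alpha r^{\alpha-1}dr=bc_\alpha|t|^\alpha\int_0^1\frac{x^{\alpha-1}dx}{\sqrt{1-x^2}}=\frac b2|t|^\alpha .$$
Because $m$ is even, $|\mathsf T_m(i/r)|=\cosh(m\operatorname{arcsinh}(1/r))$. Also $r_1\to\infty$ and $mJ\sim d$. Therefore
$$\log|P(i)|\ge(1-o(1))\sum_{k=1}^J\frac m{r_k}-J\log2\sim\frac\alpha{\alpha-1}(c_\alpha b)^{1/\alpha}d^{\,1-1/\alpha}.$$
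In both cases, let $b$ increase to $\delta$. ∎

The next result is classical in substance. It does not use (N), and $\sigma_0$ may be any positive number. With Lemma 2, it contains Gallant's Corollary 2.

**Proposition 1.** If $\lambda_d(u)\to\infty$ for every unit $u$, then $\Delta_d\to0$ for every $g^*\in L^2(\rho)$. Conversely, suppose that $n=1$, $p>0$, $\lambda_d$ is bounded and $g^*$ is bounded. Then $\Delta_d\to0$ only if $\tilde g$ is constant almost everywhere.

*Proof.* Let $r$ be orthogonal to all polynomials, with $\|r\|\le1$. Apply Lemma 1 to the density of $u\cdot y$, the function $r_u(t)=\mathcal E(r\mid u\cdot y=t)$, and the polynomial attaining $\lambda_d(u)$. The nonnegative harmonic functions $\log|A|$ tend to infinity at $i$. By Harnack's inequality they do so throughout the upper half-plane. Thus $F=0$ off the line, and $r_u=0$ by Stieltjes inversion. Hence $\mathcal E(re^{i\xi\cdot y})=0$ for all $\xi$, and $r=0$.

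For the converse, M. Riesz's theorem says that if $\sum|Q_k(z)|^2$ converges at one nonreal point, then it is at most $C_\epsilon e^{\epsilon|z|}$ for all $z$ and every $\epsilon>0$ (Akhiezer 1965, Ch. 2). So every limit of polynomials in $L^2(p)$ agrees almost everywhere with an entire function of exponential type zero. Such a function is constant if it is bounded on the line. ∎

### A.2. The Upper Bound

In this section (N), (G) and (T) hold, $\lambda=\lambda_d\to\infty$, and $d$ is large. Normalize $g^*$ so that its norm in $L^q(\rho)$ is at most one. Fix $0<\epsilon<\kappa/10$.

**Lemma 3.** There is $\beta_1\in(2/3,1)$ such that, uniformly for $|\xi|\le(1-\epsilon)\lambda$,
$$\operatorname{dist}(e^{i\xi\cdot y},\mathcal P_d)\le C\exp(-c\lambda^{\beta_1}).$$

*Proof.* One may take $\beta\le1$. Choose $b\in(2/(3\beta),1)$, and put $R=\lambda^b$ and $\beta_1=\beta b$. Write $\xi=\omega u$ with $|u|=1$, and let $w$ be the density of $u\cdot y$.

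Choose $R_0$ with $\Pr(|\mu|\le R_0)\ge1/2$. By (N), $w(t)\ge c\exp\{-(|t|+R_0)^2/2\}$. So Lemma 1(c) applies with $\nu=2$, uniformly in $u$. Let $P$ attain $\lambda_d(u)$, so that $h(0)\ge\lambda$. With $T=\lambda^{(1+b)/2}$ one obtains
$$h(x)\ge(1-o(1))\lambda\qquad(|x|\le2R).$$

By duality, it suffices to bound $\int e^{i\omega t}rw\,dt$ for $r$ as in Lemma 1(b). Introduce the entire function
$$\chi(z)=(2\pi)^{-1/2}\int_{-R}^Re^{-(z-t)^2/2}dt,$$
which satisfies $|\chi(x\pm i)|\le e^{1/2}\chi(x)$. Represent $e^{i\omega t}\chi(t)$ by Cauchy's formula on the strip $|\operatorname{Im}z|\le1$, and integrate against $rw$. Lemma 1(b) and $h\ge0$ give
$$\Big|\int e^{i\omega t}\chi\,rw\,dt\Big|\le Ce^{|\omega|}\int\chi(x)e^{-h(x)}dx\le Ce^{(1-\epsilon)\lambda}\big\{Re^{-(1-o(1))\lambda}+e^{-R^2/2}\big\}.$$
This is at most $Ce^{-c\lambda}$, since $2b>1$. The remaining part is bounded by
$$\Big(\int(1-\chi)^2w\Big)^{1/2}\le2e^{-R^2/8}+\Pr(|y|>R/2)^{1/2}\le C\exp(-cR^\beta).\qquad∎$$

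Let $\phi(z)=(2\pi)^{-n/2}\exp(-\sum z_j^2/2)$ for $z\in\mathbb C^n$. The functions
$$p(z)=\mathcal E\phi(z-\mu),\qquad N(z)=\mathcal E[g^*\phi(z-\mu)]$$
are entire. On $\mathbb R^n$ one has $0<p\le1$ and $\tilde g=N/p$. Put $N_+(x)=\mathcal E[|g^*|\phi(x-\mu)]$.

For integers $k\ge0$, define
$$\eta_k=e^{-k},\qquad G_k=\frac N{p+\eta_k},\qquad D_0=G_0,\qquad D_k=G_k-G_{k-1}\quad(k\ge1),$$
$$B_k=\frac{\eta_kN_+}{(p+\eta_k)^2},\qquad\tau_k=\min\Big\{\epsilon,\frac{(1-\epsilon)\pi}{2\sqrt{2k+5}}\Big\}.$$

**Lemma 4.** Each $D_k$ is holomorphic near the tube $|\operatorname{Im}z|\le\tau_k$. With $C$ independent of $k$,
$$|D_k(x+iv)|\le CB_k(x)\qquad(|v|\le\tau_k),\tag{3}$$
$$\int p^{1-\epsilon}B_k^2\,dx\le Ce^{-(\kappa-2\epsilon)k},\tag{4}$$
$$\|\tilde g-G_k\|^2\le Ce^{-(\kappa-\epsilon)k}.\tag{5}$$
Moreover, for real $x$ and $u$,
$$p(x)\le p(x+u)^{1-\epsilon}\exp\{|u|^2/(2\epsilon)\}.\tag{6}$$

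*Proof.* Write $\eta=\eta_k$ and $z=x+iv$, with $|v|\le\tau_k$. Then
$$\phi(z-\mu)=\phi(x-\mu)\,e^{|v|^2/2}\,e^{-iv\cdot(x-\mu)},\qquad1\le e^{|v|^2/2}\le2 .$$
If $|x-\mu|\le\sqrt{2k+5}$, then $\cos(v\cdot(x-\mu))\ge\sin(\epsilon\pi/2)\ge\epsilon$. Otherwise $\phi(x-\mu)\le e^{-5/2}\eta\le\eta/12$. Consequently $\operatorname{Re}p(z)\ge\epsilon p(x)-\eta/3$, and
$$|p(z)+\eta'|\ge\epsilon\{p(x)+\eta\}\qquad\text{for every }\eta'\ge\eta .$$
Also $|N(z)|\le2N_+(x)$. For $k\ge1$,
$$D_k=\frac{(\eta_{k-1}-\eta_k)N}{(p+\eta_k)(p+\eta_{k-1})},$$
which gives holomorphy and (3). For $k=0$, use $p(x)\le1$.

Since $p$ has all moments, Hölder's inequality shows that $\int p^\epsilon dx<\infty$. The function $g_+=N_+/p=\mathcal E(|g^*|\mid y)$ has norm at most one in $L^q(p)$. So, for any function $m$ with $0\le m\le\min(1,\eta/p)$,
$$\int g_+^2\,m\,p\le\Big(\int m^{1/\kappa}p\Big)^\kappa\le\Big(\int\min(p,\eta)\Big)^\kappa\le\Big(\eta^{1-\epsilon}\int p^\epsilon\Big)^\kappa\le C\eta^{\kappa-\epsilon}.\tag{7}$$
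Taking $m=\eta/(p+\eta)$ gives (5), because $|\tilde g-G_k|\le g_+m$.

Now take $m=\eta p/(p+\eta)^2$, which is also at most $p/\eta$. Then $B_k=g_+m$ and $p^{1-\epsilon}B_k^2\le\eta^{-\epsilon}g_+^2\,m\,p$. Thus (7) gives (4).

Finally, $|x-\mu|^2\ge(1-\epsilon)|x+u-\mu|^2-|u|^2/\epsilon$. Exponentiate, take expectations and apply Jensen's inequality to obtain (6). ∎

**Theorem 1.** Let (N), (G) and (T) hold, and let $\lambda_d\to\infty$. Then
$$\Delta_d\le\exp\{-(\tfrac32-o(1))\,\kappa^{1/3}(\pi\lambda_d)^{2/3}\},$$
uniformly for $g^*$ in any bounded subset of $L^q(\rho)$.

*Proof.* Put $K=\lceil4\lambda^{2/3}/\kappa\rceil$. By (5),
$$\|\tilde g-G_K\|^2\le C\exp(-3.6\,\lambda^{2/3}).\tag{8}$$
This is small enough, since $\frac32\pi^{2/3}<3.3$. It remains to approximate $G_K=\sum_{k=0}^KD_k$.

Let $W(u)=\exp(-\lambda|u|^2/2)$ and $\Omega=(1-2\epsilon)\lambda$. For a bounded integrable function $D$, define
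$$\Phi_x(\omega)=\int D(x+u)W(u)e^{-i\omega\cdot u}du,\qquad D^\flat(x)=(2\pi)^{-n}\int_{|\omega|\le\Omega}\Phi_x(\omega)\,d\omega .$$
Each $D_k$ is bounded and integrable, since $|D_k|\le Ce^kN_+$, $N_+\le1$ and $\int N_+\le1$.

*High frequencies.* Take $D=D_k$ with $k\le K$, and write $\tau=\tau_k$. Shift the variable $u$ by $-i\tau\omega/|\omega|$. This is permitted because $D_k$ is bounded and holomorphic on the tube and $W$ has Gaussian decay. By (3),
$$|\Phi_x(\omega)|\le C\exp(-\tau|\omega|+\lambda\tau^2/2)\,(B_k*W)(x).$$
In particular $\Phi_x$ is integrable, and Fourier inversion gives $D_k(x)=(2\pi)^{-n}\int\Phi_x(\omega)\,d\omega$. Since $1/\lambda\le\tau\le\epsilon$, integration over $|\omega|>\Omega$ yields
$$|D_k(x)-D_k^\flat(x)|\le C\lambda^ne^{-(1-3\epsilon)\tau\lambda}(B_k*W)(x).$$
For $\lambda\ge2/\epsilon$, the Cauchy–Schwarz inequality, (6) and (4) give
$$\|B_k*W\|^2\le C\iint p(x)B_k(x+u)^2W(u)\,du\,dx\le C\int p^{1-\epsilon}B_k^2\le Ce^{-(\kappa-2\epsilon)k}.$$
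Therefore
$$\|D_k-D_k^\flat\|^2\le C\lambda^{2n}\exp\{-(\kappa-2\epsilon)k-2(1-3\epsilon)\tau_k\lambda\}.$$

If $\tau_k=\epsilon$, the right side is at most $Ce^{-c\lambda}$. Otherwise put $a=\sqrt{2k+5}$. The negative of the exponent is then at least
$$(\kappa-2\epsilon)\frac{a^2}2+\frac{(1-4\epsilon)\pi\lambda}a-\frac52 .$$
For $U,V>0$, the minimum of $Ua^2/2+V/a$ over $a>0$ is $\frac32U^{1/3}V^{2/3}$. Summing the norms over $k\le K\le\lambda$ gives
$$\|G_K-G_K^\flat\|^2\le C\lambda^{2n+2}\exp\{-\tfrac32(\kappa-2\epsilon)^{1/3}((1-4\epsilon)\pi\lambda)^{2/3}\}.\tag{9}$$

*Low frequencies.* Let $\Psi(\xi)=\int G_K(x)e^{-i\xi\cdot x}dx$. Then $|\Psi|\le e^K\int N_+\le e^K$. Since $W(u)=\mathcal E\exp(-i\sqrt\lambda\,Z\cdot u)$, Fubini's theorem gives
$$G_K^\flat(x)=(2\pi)^{-n}\int M(\xi)\Psi(\xi)e^{i\xi\cdot x}d\xi,\qquad M(\xi)=\Pr(|\xi-\sqrt\lambda\,Z|\le\Omega).$$
The integral of $M$ is the volume of the ball of radius $\Omega$, which is at most $C\lambda^n$. Its integral over $|\xi|>(1-\epsilon)\lambda$ is at most
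$$C\lambda^n\Pr(|Z|>\epsilon\sqrt\lambda)\le Ce^{-c\lambda}.$$
On that set use $\operatorname{dist}(e^{i\xi\cdot y},\mathcal P_d)\le1$, and on its complement use Lemma 3. By Minkowski's integral inequality,
$$\operatorname{dist}(G_K^\flat,\mathcal P_d)\le Ce^K\lambda^n\exp(-c\lambda^{\beta_1}).\tag{10}$$
This is negligible beside (9), because $K=O(\lambda^{2/3})$ and $\beta_1>2/3$.

Combine (8), (9) and (10) by the triangle inequality. Let $d\to\infty$, and then let $\epsilon\to0$. ∎

Condition (T$_{\alpha,\delta}$) implies (T), so Lemma 2 and Theorem 1 give the following.

**Corollary 1.** Under (N), (G) and (T$_{\alpha,\delta}$), with $1\le\alpha\le2$, inequality (2) holds.

### A.3. Attainment of the Bound

In Lemmas 5 and 6, the model and prior are those of Section 4. Since $\alpha<2s$, one has $w_j=\exp\{-o(a_j^2)\}$.

If $t$ lies in no $I_j$, then $[t-1,t+1]$ meets no $J_j$, and $p(t)\ge c\exp\{-\delta(1+|t|)^\alpha\}$. If $t\in I_j$, the atom at $t_j+a_j$ gives $p(t)\ge cw_j\exp(-8a_j^2)$. Hence
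$$\log\frac1{p(t)}\le C+\delta(1+|t|)^\alpha+9\sum_ja_j^21_{I_j}(t)\le C(1+|t|)^{2s}.\tag{11}$$

**Lemma 5.** In the example, $\lambda_d\sim L_d$.

*Proof.* By Lemma 2, only the upper bound is needed. Let $T\ge1$. For the complement of $[-T,T]$ in the extended plane, harmonic measure at $i$ has density
$$H(t)=\frac{\sqrt{1+T^2}}{\pi(1+t^2)\sqrt{T^2-t^2}},\qquad|t|<T .$$
The Green function with pole at infinity has the value $\operatorname{arcsinh}(1/T)\le1/T$ at $i$. If $\deg P\le d$, then $\log|P|$ minus $d$ times the Green function is subharmonic and bounded above in this domain. Thus
$$\log|P(i)|\le d/T+\int H\log|P| .$$

If $\int|P|^2p\le1$, Jensen's inequality gives
$$2\int H\log|P|\le\int H\log H+\int H\log(1/p).$$
The first term on the right is at most $2\log\int H^{3/2}$. This is bounded uniformly in $T$, because
$$H\le C/(1+t^2)\quad(|t|\le T/2),\qquad H\le CT^{-3/2}(T-|t|)^{-1/2}\quad(T/2<|t|<T).$$

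Use (11) for the second term. As $T\to\infty$,
$$\frac12\int H(t)(1+|t|)^\alpha dt\sim\begin{cases}\pi^{-1}\log T,&\alpha=1,\\[2pt] \dfrac{T^{\alpha-1}}\pi\displaystyle\int_0^1\frac{x^{\alpha-2}dx}{\sqrt{1-x^2}}=\dfrac{c_\alpha T^{\alpha-1}}{\alpha-1},&\alpha>1.\end{cases}$$
Only those $I_j$ with $t_j\le2T$ meet $(-T,T)$. If $T\ge4t_j$, then $H\le Ct_j^{-2}$ on $I_j$. If $T<4t_j$, then $H\le Ct_j^{-3/2}(T-t)^{-1/2}$ on $I_j\cap(-T,T)$. In either case $\int_{I_j}H\le Ca_j^{1/2}t_j^{-3/2}$. Consequently
$$\sum_ja_j^2\int_{I_j}H\le C\sum_{t_j\le2T}j^{-2}\,t_j^{(5s-3)/2+2/\ell}.$$
By the choice of $\ell$, this is $O(1)$ if $\alpha=1$ and $o(T^{\alpha-1})$ if $\alpha>1$.

Take $T=d$ if $\alpha=1$, and $T=(d/(c_\alpha\delta))^{1/\alpha}$ if $\alpha>1$. The result is $\log|P(i)|\le(1+o(1))L_d$, uniformly in $P$. ∎

**Lemma 6.** In the example, $p(t_j)=\exp\{-a_j^2/2+o(a_j^2)\}$. For large $j$, the entire function $p$ has a zero
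$$z_j=t_j+(i\pi/2+o(1))/a_j .$$
For $g^*=g_q^*$,
$$|N(z_j)|=\exp\{-(1+\kappa)a_j^2/4+o(a_j^2)\}.\tag{12}$$
For $g^*(\theta)=\theta$, equation (12) holds with $\kappa=1$.

*Proof.* Write $a=a_j$ and $z=t_j+\zeta/a$, with $|\zeta|\le2$. If $\theta\notin J_j$, then $(1+|\theta-t_j|)\,|\phi(z-\theta)|\le Ce^{-a^2}$. The three atoms in $J_j$ therefore give
$$p(z)=c_0e^{-\zeta^2/(2a^2)}\,w_j\phi(a)\,\{2\cosh\zeta+1/a\}+O(e^{-a^2}).$$
Thus $p(z)/(2c_0w_j\phi(a))\to\cosh\zeta$ uniformly on $|\zeta|\le2$. The value $\zeta=0$ gives the first assertion. Hurwitz's theorem gives the zero $z_j$.

Since $g_q^*$ is integrable, in that case
$$N(z_j)=c_0\,j^{-2/q}v_j^{1-1/q}\phi(z_j-t_j)+O(e^{-a^2}).$$
Now $v_j=\exp\{-a^2/2+o(a^2)\}$ and $1-1/q=(1+\kappa)/2$, which proves (12).

If $g^*(\theta)=\theta$, then $p(z_j)=0$ implies
$$N(z_j)=\mathcal E[(\theta-t_j)\phi(z_j-\theta)]=2c_0\,a\,w_j\phi(a)\{\sinh(i\pi/2)+o(1)\}.$$
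This is (12) with $\kappa=1$. ∎

**Theorem 2.** Let $n\ge1$, $\sigma_0>0$, $\delta>0$ and $1\le\alpha<2$. There is a regression model with scalar $\theta$ and errors $N(0,\sigma_0^2I)$, together with a prior, such that (T$_{\alpha,\delta}$) holds and $\lambda_d\sim\sigma_0L_d$. For each $q\in(2,\infty]$, there is $g^*\in L^q(\rho)$ for which
$$\lim_{d\to\infty}\frac{\log(1/\Delta_d)}{(\pi\sigma_0L_d)^{2/3}}=\frac32\Big(1-\frac2q\Big)^{1/3}.$$
For $g^*(\theta)=\theta$, the limit is $3/2$.

*Proof.* First let $n=1$, and use the example. Corollary 1 gives the required upper bound on $\Delta_d$. For $g^*(\theta)=\theta$, apply it with arbitrarily large $q$.

For the lower bound, write $\lambda=\lambda_d$ and fix $0<\epsilon<1/10$. Since $a_{j+1}/a_j\to1$, one may choose $j=j(d)$ such that
$$a=a_j\sim(\pi\lambda/\kappa)^{1/3}.$$
Write $z_j=x_0+i\tau$. Then $\tau\sim\pi/(2a)$, $x_0=t_j+o(1)$, and $x_0\le x_0^{2s}=O(\lambda^{2/3})$. Define the entire functions
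$$F=\hat g_d\,p-N,\qquad S(z)=\exp\{i(1+\epsilon)\lambda(z-z_j)-a(z-z_j)^2\}.$$
Here $F(z_j)=-N(z_j)$ and $S(z_j)=1$. On the strip $0\le\operatorname{Im}z\le1$, the functions $p$ and $N$ are bounded and $S$ has Gaussian decay. Cauchy's formula on this strip gives
$$|N(z_j)|\le Ca\int|F(t)S(t)|\,dt+C\int|F(t+i)S(t+i)|\,dt .\tag{13}$$

On the real line, $F=(\hat g_d-\tilde g)p$ and
$$|S(t)|=\exp\{(1+\epsilon)\lambda\tau+a\tau^2-a(t-x_0)^2\}.$$
By (6), $p(t)\le p(t_j)^{1-\epsilon}\exp\{(t-t_j)^2/(2\epsilon)\}$. For large $a$, it follows that
$$\int p\,|S|^2\le C\,p(t_j)^{1-\epsilon}e^{2(1+\epsilon)\lambda\tau}.$$
Use the Cauchy–Schwarz inequality, Lemma 6, and the fact that $\lambda/a$ is of order $a^2$. The first term of (13) is then at most
$$\Delta_d^{1/2}\exp\Big\{\frac{(1+\epsilon)\pi\lambda}{2a}-\frac{(1-\epsilon)a^2}4+o(a^2)\Big\}.\tag{14}$$

For the second term, apply Lemma 1 with $w=p$ and $P=\hat g_d/(\mathcal E g^{*2})^{1/2}$. Part (a) and the definition of $\lambda_d$ give
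$$|\hat g_d(t+i)|\le Ce^{h(t)},\qquad h(0)\le\lambda+\tfrac12\log2 .$$
By (11), part (c) applies with $\nu=2s$. Taking $T=2|t|+\lambda^{5/6}$ and using $|t|\le x_0+|t-x_0|$, one obtains
$$h(t)\le\lambda+C\{|t|\lambda^{1/6}+(1+|t|)^{2s}+\lambda^{5/6}\}\le\lambda+C\lambda^{5/6}+C(t-x_0)^2 .$$
On the other hand,
$$|S(t+i)|\le\exp\{-(1+\epsilon)\lambda(1-\tau)+a-a(t-x_0)^2\}.$$
Since $a\to\infty$, $a=o(\lambda)$ and $\tau\to0$, the second term of (13) is at most $e^{-\epsilon\lambda/2}$ for large $d$. By (12), this is $o(|N(z_j)|)$.

Equations (12), (13) and (14) now give
$$\log\frac1{\Delta_d}\le\frac{(\kappa+\epsilon)a^2}2+\frac{(1+\epsilon)\pi\lambda}a+o(a^2).$$
By the choice of $a$, one has $\kappa a^2/2+\pi\lambda/a\sim\frac32\kappa^{1/3}(\pi\lambda)^{2/3}$. Let $\epsilon\to0$ and apply Lemma 5. This completes the case $n=1$.

For general $n$, take $f(\theta)=\theta u_0$ with $u_0$ a unit vector, and keep the same prior. Condition (T$_{\alpha,\delta}$) still holds, since $\alpha<2$. The component of $y$ orthogonal to $u_0$ is independent of $(\theta,u_0\cdot y)$. Averaging a polynomial estimator over that component increases neither its degree nor its error. So $\Delta_d$ is the same as for $n=1$. Finally, $\lambda_d\le\lambda_d(u_0)\sim L_d$, and Lemma 2 supplies the reverse inequality. ∎

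### A.4. The Sampling Distribution

**Theorem 3.** Let the errors be $N(0,\sigma^2I)$ with $\sigma>0$, and let $\bar\sigma\le\infty$ be the essential supremum of $\sigma$ under $\rho$. Fix any true value $\gamma_*=(\theta_*,\sigma_*)$. If $0<r\le2$ and $r\sigma_*^2<2\bar\sigma^2$, then
$$\mathcal E_{\gamma_*}|\hat g_d-\tilde g|^r\le C\Delta_d^{r/2},$$
where $\mathcal E_{\gamma_*}$ is expectation under the sampling distribution at $\gamma_*$. In particular, $\Delta_d\to0$ implies convergence in probability at every $\gamma_*$.

*Proof.* Choose $0<\sigma_1<\sigma_2<\bar\sigma$ with $r\sigma_*^2<2\sigma_1^2$. For some $R$, the set on which $\sigma_2\le\sigma\le R$ and $|f(\theta)|\le R$ has positive prior mass. Hence $p(y)\ge c\exp\{-|y|^2/(2\sigma_1^2)\}$.

Let $p_*$ be the sampling density at $\gamma_*$. Then $p_*p^{-r/2}\le Ce^{-c|y|^2}$. Apply Hölder's inequality, with exponent $2/r$ on the first factor, to
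$$\int\big(|\hat g_d-\tilde g|^rp^{r/2}\big)\big(p_*p^{-r/2}\big)\,dy .\qquad∎$$
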